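# A short convergence proof for the continuous stochastic gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Pflug, Bernhardt, Grieshammer and Stingl (2020) on the continuous stochastic gradient method (CSG). The setting is theirs: Lipschitz continuous data, a compact convex design set, uniform samples from a bounded open set, and exact nearest neighbor weights. The step lengths are deterministic, not summable, and eventually below a fixed threshold, which includes all step lengths of the original theorem. Then the expected squared stationarity residual has lower limit zero, and almost surely a subsequence of the designs converges to a stationary point. The proof bounds the gradient error by the distance from the next evaluation point to the earlier ones. This distance tends to zero because a bounded set contains no infinite separated subset. Under a decay condition implied by the original step length rule, a brief additional argument also gives the summability theorem of the same paper.

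**Keywords** Continuous stochastic gradient method · Nearest neighbor approximation · Projected gradient method · Proof of convergence

## 1 Introduction and problem statement

Throughout, $\|\cdot\|$ is the Euclidean norm, $|V|$ is the Lebesgue measure of a set $V$, and $\|\cdot\|_{L^p}$ is the norm of $L^p(V)$. Pairs are measured by $\|(u,v)\|_*:=\|u\|+\|v\|$.

The CSG method of Pflug et al. (2020) addresses problems of the form

$$\min_{u\in U}F(u),\qquad F(u):=J(f(u,\cdot)), \tag{1.1}$$

with a design $u\in U$, a function $f:U\times V\to\mathbb R$ and a functional $J:L^1(V)\to\mathbb R$. A typical instance is the mean compliance of a structure over a continuum $V$ of load cases. Each iteration evaluates $f$ and $\nabla_uf$ at one new point. The remaining values are taken from the nearest point evaluated so far. Our aim is a simple proof of the main theorem of that paper (Theorem 20), which states that a subsequence of the designs approaches stationarity.

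The difficulty is that the stored gradients belong to old designs, and these designs depend on the samples. Pflug et al. (2020) bound the movement of the design over a window of iterations. They then estimate the probability that the samples in this window miss a shrinking ball, treat a boundary layer of $V$ separately, and sum the resulting bounds. Pflug et al. (2021) follow the same route for more general weights.

The closest earlier work, and the simplest approach known to us, is Grieshammer et al. (2023, Lemmas 4.5 and 4.6). They show that the gradient error vanishes without any decay of the step lengths. To do so, they cover $U$ by small balls and single out those visited infinitely often. They prove that the nearest neighbor distance tends to zero at each fixed parameter, and then integrate. Their theory also covers inexact weights and line searches, which we do not consider.

We avoid the analysis at a fixed parameter altogether and use two observations instead.

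- The integration variable in the error bound has the same law as the new sample, so it can be replaced by that sample.
- In *any* bounded sequence in a Euclidean space, the distance from the $n$th point to the set of its predecessors tends to zero.

The second observation holds for every realization, so the dependence between designs and samples causes no trouble. One descent inequality then finishes the proof. The argument needs no tail estimate, no Borel–Cantelli lemma, no density of the samples and no regularity of $\partial V$. It also needs no comparison of projected steps of different lengths (Lemma 18 of Pflug et al. 2020).

The ingredients have precedents. The second observation is the packing argument of Kulkarni and Posner (1995) for nearest neighbor estimation under arbitrary sampling; see also Dasgupta and So (2024). Geiersbach et al. (2026, Lemmas 3.5 and 3.6) study an unbiased variant of CSG for strongly convex problems. They also use the independence of the new sample from a predictor built on past samples, and they estimate the error by a backward search under a lower mass condition. Our descent inequality is of a standard type, compare Ghadimi et al. (2016). Our contribution is the short proof obtained by combining these ideas.

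Section 1.1 lists the hypotheses, and Section 2 recalls the algorithm. The main theorem is Theorem 8 in Section 3, and its proof consists of Lemmas 5–7 and a summation. Section 3.4, which the main theorem does not need, proves the summability statement of Pflug et al. (2020, Theorem 19). Section 4 concludes.

### 1.1 Formal setting

**Assumption 1 (Sets and objective functional)** *The set $U\subset\mathbb R^{d_u}$ is nonempty, compact and convex, and $V\subset\mathbb R^{d_v}$ is nonempty, open and bounded. The function $f$ is differentiable in $u$. The functional $J$ is Fréchet differentiable, with $J'(\varphi)b=\int_VD_J(\varphi,v)b(v)\,\mathrm dv$ for bounded $\varphi$. There is $K>0$ such that $f$ and $\nabla_uf$ are $K$-Lipschitz with respect to $\|\cdot\|_*$, $\|\nabla_uf\|\le K$, and*

$$
\begin{aligned}
&|D_J(\varphi,v)|\le K,\qquad |D_J(\varphi,v)-D_J(\varphi,w)|\le K\|v-w\|,\\
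&\|D_J(\varphi,\cdot)-D_J(\psi,\cdot)\|_{L^1}\le K\|\varphi-\psi\|_{L^1}
\end{aligned}\tag{1.2}
$$

*for all $v,w\in V$ and all measurable $\varphi,\psi$ bounded by $\sup|f|$.*

We set $L:=(2K^2+K^3)|V|$. By the chain rule,

$$\nabla F(u)=\int_VD_J(f(u,\cdot),v)\,\nabla_uf(u,v)\,\mathrm dv. \tag{1.3}$$

**Remark 2 (Relation to the original hypotheses)** Assumption 1 follows from the hypotheses used by Pflug et al. (2020), namely their Assumptions 1 and 5 and Definition 4, together with the Lipschitz continuity of $f$. They do not list the last property separately, but they invoke it as part of their Assumption 1 in the proof of their Corollary 15.

They ask for $D_J$ to be Lipschitz in its first argument without naming the norm. For the $L^1$-norm, (1.2) is immediate after enlarging $K$. It also follows from the weaker condition $|D_J(\varphi,v)-D_J(\psi,v)|\le K\|\varphi-\psi\|_{L^\infty}$. Indeed, for bounded $\varphi,a,b$ and $\varepsilon>0$, integrating $J'$ in the direction $a$ gives

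$$|J(\varphi+a+\varepsilon b)-J(\varphi+\varepsilon b)-J(\varphi+a)+J(\varphi)|\le K\varepsilon\|b\|_{L^\infty}\|a\|_{L^1}.$$

Divide by $\varepsilon$, let $\varepsilon\to0$, and take for $b$ the sign of $D_J(\varphi+a,\cdot)-D_J(\varphi,\cdot)$. This is the last inequality in (1.2).

## 2 The continuous stochastic gradient method

Let $\mu$ be the uniform probability measure on $V$, and let $\omega_0,\omega_1,\dots$ be independent with law $\mu$. We write $\mathcal P$ for the orthogonal projection onto $U$.

**Algorithm 1 (CSG, Pflug et al. 2020)** Fix $u_0\in U$ and deterministic step lengths $\tau_n>0$. For $n=0,1,\dots$:

1. Evaluate $f$ and $\nabla_uf$ at $z_n:=(u_n,\omega_n)$.
2. For $v\in V$, let $\zeta_n(v)$ be the point among $z_0,\dots,z_n$ that is closest to $(u_n,v)$ in the norm $\|\cdot\|_*$. Ties go to the smallest index. Let $V_i^n$ be the set of those $v$ for which the index $i$ is selected.
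3. Set
$$\hat G_n:=\sum_{i=0}^n|V_i^n|\,D_J(f\circ\zeta_n,\omega_i)\,\nabla_uf(z_i).$$
4. Set $u_{n+1}:=\mathcal P(u_n-\tau_n\hat G_n)$.

The tie rule ensures that the cells $V_i^n$ partition $V$. As we study the infinite sequence of designs, there is no stopping test. Note that $u_n$ is a function of $\omega_0,\dots,\omega_{n-1}$ only.

## 3 Convergence analysis

Assumption 1 is in force throughout. After some preliminaries in Section 3.1, we estimate the gradient error in Section 3.2 and deduce the main theorem in Section 3.3.

### 3.1 Step lengths, stationarity, and a preliminary estimate

**Assumption 3 (Step length)** *We have $\sum_n\tau_n=\infty$, and $\tau_n\le 1/(4L)$ for all large $n$.*

Pflug et al. (2020, Assumption 6) require, with $d:=\max\{d_v,2\}$ and constants $c_1,c_2>0$ and $\delta\in(0,1/d)$, that

$$c_1n^{-1}\le\tau_n\le c_2n^{-1+1/d-\delta}\qquad\text{for all large }n. \tag{3.1}$$

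Every such sequence satisfies Assumption 3.

We use the projection theorem (see, e.g., Aubin 2000, Sect. 1.4). It states that $\mathcal P$ is continuous and that the nearest point $y=\mathcal P(x)$ is characterized by

$$y\in U,\qquad (x-y)^T(w-y)\le0\quad\forall w\in U. \tag{3.2}$$

**Definition 4 (Stationarity)** A point $u\in U$ is *stationary* if $\nabla F(u)^T(w-u)\ge0$ for all $w\in U$. For $t\ge0$, its *residual* is

$$R_t(u):=\|\mathcal P(u-t\nabla F(u))-u\|.$$

For any $t>0$, (3.2) shows that $u$ is stationary if and only if $R_t(u)=0$.

The exact gradient and the search direction are both values of one expression. For a measurable map $\zeta:V\to U\times V$ with second component $\zeta^{(2)}$, put

$$G[\zeta]:=\int_VD_J\big(f\circ\zeta,\zeta^{(2)}(v)\big)\,\nabla_uf(\zeta(v))\,\mathrm dv.$$

Then $\hat G_n=G[\zeta_n]$, and the map $v\mapsto(u,v)$ gives $\nabla F(u)$.

**Lemma 5 (Lipschitz estimate)** *For every such $\zeta$ and every $u\in U$,*

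$$\|G[\zeta]-\nabla F(u)\|\le L\int_V\|\zeta(v)-(u,v)\|_*\,\mu(\mathrm dv).$$

*In particular, $\nabla F$ is $L$-Lipschitz.*

*Proof* Let $H:=\int_V\|\zeta(v)-(u,v)\|_*\,\mathrm dv$. In the integral defining $G[\zeta]$, replace successively $\nabla_uf(\zeta(v))$ by $\nabla_uf(u,v)$, then $\zeta^{(2)}(v)$ by $v$, and then $f\circ\zeta$ by $f(u,\cdot)$. The result is (1.3). By Assumption 1, the three changes are at most $K^2H$, $K^2H$ and $K^2\|f\circ\zeta-f(u,\cdot)\|_{L^1}\le K^3H$. For the last assertion, take $\zeta(v)=(u',v)$ with $u'\in U$. □

### 3.2 Error in the search direction

We compare the gradient error with the distance from the new evaluation point to the old ones:

$$e_n:=\|\hat G_n-\nabla F(u_n)\|,\qquad r_n:=\min_{0\le k<n}\|z_n-z_k\|_*\qquad(n\ge1).$$

**Lemma 6 (Vanishing error)** *For arbitrary step lengths,*

$$\mathbb E[e_n^2]\le L^2\,\mathbb E[r_n^2]\qquad\text{and}\qquad\lim_{n\to\infty}\mathbb E[r_n^2]=0.$$

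*Proof* Apply Lemma 5 to $\zeta_n$ and $u_n$. Omitting $z_n$ from the candidates can only increase the distance to the nearest one, so the Cauchy–Schwarz inequality gives

$$e_n^2\le L^2\int_V\min_{0\le k<n}\|(u_n,v)-z_k\|_*^2\,\mu(\mathrm dv).$$

The sample $\omega_n$ has law $\mu$ and is independent of $(u_n,z_0,\dots,z_{n-1})$. By Fubini's theorem, the integral therefore has expectation $\mathbb E[r_n^2]$.

Now fix a realization and $\varepsilon>0$. The points $z_n$ with $r_n\ge\varepsilon$ are at mutual distance at least $\varepsilon$. They lie in the bounded set $U\times V$, so there are only finitely many of them. Hence $r_n\to0$ for every realization. Since $r_n$ is at most the diameter of $U\times V$, dominated convergence gives $\mathbb E[r_n^2]\to0$. □

### 3.3 Convergence of a subsequence

Write $s_n:=u_{n+1}-u_n$.

**Lemma 7 (Descent)** *Let $t>0$ and $T:=\max\{t,1/(4L)\}$. If $\tau_n\le1/(4L)$, then*

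$$F(u_{n+1})-F(u_n)+\frac{\|s_n\|^2}{8\tau_n}+\frac{\tau_n}{4T^2}R_t(u_n)^2\le2\tau_ne_n^2.$$

*Proof* We drop the index from $\tau_n,s_n,e_n,\hat G_n$. Put $y:=\mathcal P(u_n-t\nabla F(u_n))$ and $p:=(y-u_n)/T$, so that $\|p\|=R_t(u_n)/T$. Inequality (3.2) with $w=u_n$ reads $t\nabla F(u_n)^T(y-u_n)\le-\|y-u_n\|^2$. Since $t\le T$, it follows that $\nabla F(u_n)^Tp\le-\|p\|^2$, and hence

$$\hat G^Tp\le-\|p\|^2+e\|p\|.$$

As $\tau\le T$, the point $u_n+\tau p$ lies on the segment from $u_n$ to $y$, and thus in $U$. It is therefore no closer to $u_n-\tau\hat G$ than $u_{n+1}$ is, that is, $\|s+\tau\hat G\|^2\le\|\tau p+\tau\hat G\|^2$. Expanding the squares gives

$$\hat G^Ts+\frac{\|s\|^2}{2\tau}\le\tau\hat G^Tp+\frac\tau2\|p\|^2\le-\frac\tau2\|p\|^2+\tau e\|p\|.$$

Since $\nabla F$ is $L$-Lipschitz and $U$ is convex,

$$
\begin{aligned}
F(u_{n+1})-F(u_n)&\le\hat G^Ts+e\|s\|+\frac L2\|s\|^2\\
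&\le-\frac{\|s\|^2}{2\tau}-\frac\tau2\|p\|^2+\tau e\|p\|+e\|s\|+\frac L2\|s\|^2.
\end{aligned}
$$

The claim follows from $e\|p\|\le e^2+\|p\|^2/4$, $\;e\|s\|\le\tau e^2+\|s\|^2/(4\tau)$ and $L/2\le1/(8\tau)$. □

Suppose that $\tau_n\le1/(4L)$ for all $n\ge n_0$, where $n_0\ge1$, and let $\Delta:=\max_UF-\min_UF$. Summing Lemma 7, taking expectations and using Lemma 6, we obtain for all $N\ge n_0$

$$\sum_{n=n_0}^N\frac{\mathbb E[\|s_n\|^2]}{8\tau_n}+\frac1{4T^2}\sum_{n=n_0}^N\tau_n\mathbb E[R_t(u_n)^2]\le\Delta+2L^2\sum_{n=n_0}^N\tau_n\mathbb E[r_n^2]. \tag{3.3}$$

**Theorem 8 (Main theorem)** *Let Assumptions 1 and 3 hold, the latter being the case under (3.1). Then the designs of Algorithm 1 satisfy*

$$\liminf_{n\to\infty}\mathbb E\Big[\|\mathcal P(u_n-t\nabla F(u_n))-u_n\|^2\Big]=0\qquad\forall t>0.$$

*Moreover, almost surely, a subsequence of $(u_n)$ converges to a stationary point.*

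*Proof* Divide (3.3) by $\sum_{n=n_0}^N\tau_n$, which tends to infinity with $N$. Since $\mathbb E[r_n^2]\to0$, the right-hand side tends to zero. Thus the $\tau_n$-weighted averages of $\mathbb E[R_t(u_n)^2]$ tend to zero, which proves the first claim.

By Fatou's lemma, $\liminf_nR_1(u_n)=0$ almost surely. On this event, the compactness of $U$ gives a convergent subsequence along which $R_1$ tends to zero. Its limit is stationary because $R_1$ is continuous. □

### 3.4 Summability of the residuals

Pflug et al. (2020) deduce their main theorem from a stronger statement under (3.1), their Theorem 19. This statement also follows from (3.3). As in their paper, we look at a window of recent iterations. The movement of the design within the window will be absorbed by the first sum in (3.3), which we have not used so far.

Recall that $d=\max\{d_v,2\}$. For $n\ge1$, set

$$I_n:=\{k\in\mathbb Z:n-\sqrt n\le k<n\},\qquad\rho_n:=\min_{k\in I_n}\|\omega_n-\omega_k\|.$$

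Below, $C$ denotes constants independent of $n$ and $N$. The next bound and its proof are classical; see, e.g., Biau and Devroye (2015).

**Lemma 9 (Nearest sample in the window)** *We have $\mathbb E[\rho_n^2]\le Cn^{-1/d}$.*

*Proof* Consider the samples with index in $I_n\cup\{n\}$, of which there are $m=\lfloor\sqrt n\rfloor+1\ge\sqrt n$. Let $\sigma_i$ be the distance from $\omega_i$ to the nearest other one. The open balls with centers $\omega_i$ and radii $\sigma_i/2$ are disjoint and lie in a fixed bounded set. Comparing volumes gives $\sum_i\sigma_i^{d_v}\le C$. As $\sigma_i\le\operatorname{diam}V$ and $d\ge d_v$, also $\sum_i\sigma_i^d\le C$.

By symmetry, every $\sigma_i$ has the law of $\sigma_n=\rho_n$. Hence $\mathbb E[\rho_n^d]\le C/m\le Cn^{-1/2}$. Since $d\ge2$, Jensen's inequality gives the claim. □

**Theorem 10 (Summability)** *Let Assumption 1 hold, and suppose that $\tau_n\sqrt n\to0$ and $\sum_{n\ge1}\tau_nn^{-1/d}<\infty$. Both conditions follow from (3.1). Then*

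$$\sum_{n=0}^\infty\tau_n\,\mathbb E\Big[\|\mathcal P(u_n-t\nabla F(u_n))-u_n\|^2\Big]<\infty\qquad\forall t\ge0.$$

*Proof* The case $t=0$ is trivial, so let $t>0$. Put $\eta:=1/(7L)$ and choose $n_0\ge4$ with $\tau_n\sqrt n\le\eta$ for all $n\ge n_0$. Then (3.3) applies.

Comparing $z_n$ with the point whose index attains $\rho_n$ gives $r_n\le\rho_n+\sum_{k\in I_n}\|s_k\|$. Since $I_n$ has at most $\sqrt n$ elements, the Cauchy–Schwarz inequality yields

$$\tau_nr_n^2\le2\tau_n\rho_n^2+2\eta\sum_{k\in I_n}\|s_k\|^2\qquad(n\ge n_0).$$

If $k\in I_n$ and $n\ge4$, then $n\le2k$, and so $k<n\le k+\sqrt{2k}$. Each $k$ thus belongs to at most $\sqrt{2k}$ of these windows, and $\sqrt{2k}\le\sqrt2\,\eta/\tau_k$ for $k\ge n_0$. The finitely many $k<n_0$ contribute a bounded amount. Summing over $n$ and using Lemma 9, we obtain

$$\sum_{n=n_0}^N\tau_n\mathbb E[r_n^2]\le C+C\sum_{n=1}^\infty\tau_nn^{-1/d}+3\eta^2\sum_{k=n_0}^N\frac{\mathbb E[\|s_k\|^2]}{\tau_k}.$$

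Insert this into (3.3). Since $2L^2\cdot3\eta^2=6/49<1/8$, the last sum is absorbed by the first sum in (3.3). Therefore $\sum_{n=n_0}^N\tau_n\mathbb E[R_t(u_n)^2]$ is bounded uniformly in $N$. □

**Remark 11 (First and second moments of the error)** The original proofs of both theorems rely on $\sum_n\tau_n\mathbb E[e_n]<\infty$ (Pflug et al. 2020, Eqn. (3.2)). We could not verify the derivation of this estimate. The radius $\varepsilon_n$ in their Lemma 13 contains a term of order $n^{-\delta/2}$, whereas the proof of their Corollary 15 uses $n^{-1/2}$ in its place. Under (3.1), the series $\sum_n\tau_nn^{-\delta/2}$ can diverge. We neither use nor assert this estimate, since only the squared error enters Lemma 7.

## 4 Conclusion and outlook

For CSG with exact weights and Lipschitz data, convergence of a subsequence follows from the independence of the new sample, the boundedness of $U\times V$ and one descent inequality. The step lengths only have to be non-summable and eventually at most $1/(4L)$. Under the original step length rule, the summability theorem needs in addition a volume comparison and a count of overlapping windows.

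Lemma 6 uses that the weights are computed with the sampling measure itself. Empirical and hybrid weights produce an additional quadrature error, for which we refer to Grieshammer et al. (2023). It would be interesting to know whether their results on line searches admit a similarly short treatment.
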